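# On the Hypoellipticity of Mini-Batch Noise in Overparameterized Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-batch noise of stochastic gradient descent (SGD) on $N$ examples has rank at most $N-1$, often far below the number of parameters. In 2021 Wojtowytsch asked whether such noise can satisfy the geometric conditions of sub-Riemannian diffusion theory. We prove that it satisfies the basic one, Hörmander's bracket condition. The result covers fully connected networks of any depth with a standard analytic activation, provided that the input dimension $d$ and the widths are at least four. For nonconstant labels and almost every choice of $N\ge d+1$ inputs, the condition holds on a connected open set of parameters of full measure. The threshold is sharp and does not depend on the size of the network. The proof applies the Domingos path-kernel formula to hidden preactivations. It follows that the SGD diffusion has a density that is smooth and positive on this set, and that it has at most one absolutely continuous equilibrium. We also show that when the inputs are repeated with both binary labels, the order of a single pass can steer SGD arbitrarily close to any prescribed weights.

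## 1 Introduction

Much of the theory of SGD replaces the iteration by a diffusion whose covariance is that of the mini-batch gradient [3]. For a network with $p$ parameters and $N\ll p$ examples, this diffusion is very degenerate. It is therefore unclear whether its law has a density, whether it is confined to a submanifold determined by the initialization, and whether its equilibrium is unique.

Existing analyses work around these questions. Chaudhari and Soatto [6] assume that a unique steady state exists. Schertzer and Pillaud-Vivien [7] treat linear least squares. Barbieri, Bonforte and Ibarrondo [5] construct steady states of the degenerate equation, and prove convergence when isotropic noise is added or when the covariance is constant and the loss is quadratic. Wojtowytsch [4] studies a full-rank substitute for the noise. He notes that sub-Riemannian geometry handles low-rank diffusions under strong conditions on how the noise subspace varies, and writes: "Whether these geometric conditions are realistic in machine learning remains to be seen" [4, §1.1].

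Lie brackets have already been used in the study of training. Li, Wang, Lee and Arora [8] relate vanishing brackets to mirror descent. Marcotte, Gribonval and Peyré [9] use brackets to count conservation laws. Zhao, Luo and Zhang [10] use them to describe invariant manifolds, which they classify for generic two-layer networks. These works concern structure common to all datasets, so they can use the gradients at every possible input. The noise of an actual run is built from only $N$ gradients. Cuchiero, Larsson and Teichmann [12] prove bracket conditions in the opposite setting, where the weights act as controls and move the data.

Our starting point is the work of Guo, He and Morel [1], who extend the interpolation formula of Domingos [2] to the SGD diffusion. In that formula a query is affected by training only through a kernel integrated along the path. We apply it to the first-layer preactivations, and we use one training example as the query while training on others. If the query is far away, its kernel value is large. A very short stretch of training then moves its preactivation along a whole line while the rest of the network barely changes. Brackets with this single example thus behave like gradients at a continuum of inputs. Analyticity carries the resulting rank bound from this special configuration to almost every dataset.

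The results are the following.

- For generic inputs and $N\ge4$, the noise generates every direction in parameter space except the first-layer directions orthogonal to the data. When $N\ge d+1$ and the labels are not all equal, the set where the bracket condition fails is too small to disconnect the space (Theorem 3.6). This answers the question above.
- From every starting point outside that set, the law of the SGD diffusion is equivalent to Lebesgue measure at all positive times (Theorem 4.1). Either all these laws converge to one equilibrium, or their time averages lose all mass to the exceptional set and to infinity (Theorem 4.2).
- Discrete SGD with continuously distributed step sizes has a density after $p$ epochs (Theorem 5.1). With a constant step size and repeated, ambiguously labelled inputs, a permutation of the data can select the final weights (Theorem 5.2).

Section 2 fixes the setting and states the classical results that we use. Section 3 proves the bracket condition. Sections 4 and 5 give its consequences in continuous and discrete time, and Section 6 concludes.

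## 2 Preliminaries

Let $f(x,\theta)$ be a fully connected network with input $x\in\mathbb R^d$, hidden widths $m_1,\dots,m_D$, activation $\sigma$ and a scalar affine output layer. All weights and biases are trained. Put $\bar x=(x,1)$ and $m=m_1$. Split $\theta=(W,\varphi)\in\mathbb R^p$ into the first layer $W\in\mathbb R^{m\times(d+1)}$ and the remaining parameters $\varphi\in\mathbb R^q$. Then
$$f(x,\theta)=g(W\bar x,\varphi),\qquad g(h,\varphi)=G(\sigma(h),\varphi),$$
where $G$ is a network with $D-1$ hidden layers and input dimension $m$. If $D=1$, then $G(a,\varphi)=\varphi\cdot\bar a$.

**Assumption 2.1.** The following hold throughout.

- **(A1)** $D\ge1$ and $d,m_1,\dots,m_D\ge4$.
- **(A2)** $\sigma$ is real analytic on $\mathbb R$. If $\alpha\sigma+P\sigma'=Q$ for a constant $\alpha$ and polynomials $P,Q$, then $\alpha=0$ and $P=Q=0$.
- **(A3)** The loss satisfies $\partial_z\ell(z,y)=\Lambda(z)-y$, where $\Lambda$ is real analytic and strictly increasing.

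The square and logistic losses satisfy (A3). Condition (A2) holds for tanh, sigmoid and erf: the polynomial $Q$ has the finite limits $\alpha\sigma(\pm\infty)$, which forces $\alpha=0$, then $Q=0$ and $P=0$. It also holds for softplus, GELU and SiLU. There, letting $z\to-\infty$ gives $Q=0$, and letting $z\to+\infty$ gives $P=-\alpha z$. Hence $\alpha(\sigma-z\sigma')=0$, and $\alpha=0$ because $\sigma$ is not linear. Note that (A2) excludes polynomials.

We will use a simple family of upper networks. There is an analytic $\psi$ with $\psi(0)=0$ and $\psi'(0)=1$ such that, for all $w\in\mathbb R^m$ and $c\in\mathbb R$, some $\varphi$ gives
$$G(a,\varphi)=c+\psi(w\cdot a).\tag{1}$$
Indeed, choose $z_1$ with $\sigma'(z_1)\ne0$ and use one neuron per layer to compose $D-1$ copies of $t\mapsto(\sigma(z_1+t)-\sigma(z_1))/\sigma'(z_1)$.

### 2.1 The path-kernel formula for preactivations

For training data $(x_n,y_n)_{n\le N}$, write
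$$h_n=W\bar x_n,\qquad \Gamma_{nk}=\bar x_n\cdot\bar x_k,\qquad F_n(h,\varphi)=\ell(g(h,\varphi),y_n).$$
The gradient of the loss of example $n$ is
$$X_n(\theta)=\big(\nabla_hF_n(h_n,\varphi)\,\bar x_n^\top,\ \nabla_\varphi F_n(h_n,\varphi)\big).$$
Along a path $\dot\theta=\sum_nu_n(t)X_n(\theta)$ with real weights $u_n$, integration of the chain rule gives
$$h_k(t)=h_k(0)+\sum_n\Gamma_{nk}\int_0^tu_n(r)\,\nabla_hF_n(h_n(r),\varphi(r))\,dr.\tag{2}$$
This is the formula of [1, 2] for the preactivation, whose gradient kernel is $\Gamma_{nk}$ times the identity.

### 2.2 The SGD diffusion and the bracket condition

Let $L$ be the average training loss. We call $Y_n=X_n-\nabla L$ the *noise fields*. The gradient on a uniformly chosen subset of size $B$, with $1\le B<N$, has covariance $\frac{N-B}{BN(N-1)}\sum_nY_nY_n^\top$. With learning rate $\eta>0$ and weight decay $\omega\ge0$, the diffusion of [1, 3] can therefore be realized as
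$$dZ_t=-\big(\nabla L(Z_t)+\omega Z_t\big)dt+\sqrt\tau\sum_{n=1}^NY_n(Z_t)\,d\beta^n_t,\qquad\tau=\frac{\eta(N-B)}{BN(N-1)},\tag{3}$$
with independent Brownian motions $\beta^n$. The process is killed if it explodes. We write $P_t(\theta,\cdot)$ for its transition measures.

**Definition 2.2.** Put $[Y,Y']=(DY')Y-(DY)Y'$. For $I\subseteq\{1,\dots,N\}$, let $\mathfrak n_I$ be the Lie algebra generated by the fields $X_n-X_k$ with $n,k\in I$, and let $\mathfrak n_I(\theta)$ be its space of values at $\theta$. Define
$$E_I=\big\{(\Xi,\zeta)\in\mathbb R^p:\ \text{every row of }\Xi\text{ lies in }\operatorname{span}(\bar x_n:n\in I)\big\}.$$
We omit $I$ when it is the full index set, so that $\mathfrak n$ is the Lie algebra generated by the noise fields. The *bracket condition* holds at $\theta$ if $\mathfrak n(\theta)=\mathbb R^p$.

Brackets of fields with values in a fixed linear subspace have values in that subspace. Hence $\mathfrak n_I(\theta)\subseteq E_I$.

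The zero set of a nonzero analytic function on a connected analytic manifold is null and nowhere dense. Besides this fact we use five classical theorems, in which all coefficients are smooth.

- **Chow–Rashevskii** [17]. If a family of fields and its brackets span at every point of a connected open set, then any two points of the set are joined by finitely many arcs of their integral curves, run forward or backward.
- **Hörmander** [18]. If $A_0,\dots,A_r$ and their brackets span at every point, then every distributional solution of $(\sum_{j\ge1}A_j^2+A_0+c)u=0$ is smooth.
- **Malliavin** [19, §2.3]. Suppose that the coefficients of an SDE have bounded derivatives of all orders, and that its diffusion fields and their brackets span at the starting point. Then its law is absolutely continuous at every positive time.
- **Bony** [20, §3]. Let $c\le0$, and let $u$ be a smooth function with $(\sum_{j\ge1}A_j^2+A_0+c)u\ge0$. If $u$ attains a nonnegative maximum, then the set where it does so is invariant under the flows of $A_1,\dots,A_r$.
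- **Doob** [21]. If the transition probabilities of a Markov chain on a Polish space are mutually equivalent and an invariant probability exists, then it is unique, and the chain converges to it in total variation from every point.

## 3 Bracket generation by mini-batch noise

We first determine the directions generated by four examples (Proposition 3.3). We then show that no hypersurface is tangent to the noise (Proposition 3.5). Together these give Theorem 3.6.

### 3.1 Transport of a missing direction

The next lemma is a standard device of analytic control theory [17].

**Lemma 3.1.** *Let $Y\in\mathfrak n_I$, and let $\dot\theta=Y(\theta)$ and $\dot\xi=-DY(\theta)^\top\xi$ on an interval containing $0$. If $\xi(0)\perp\mathfrak n_I(\theta(0))$, then $\xi(t)\perp\mathfrak n_I(\theta(t))$ on the whole interval.*

*Proof.* For $Y'\in\mathfrak n_I$ we have
$$\frac d{dt}\langle\xi,Y'(\theta)\rangle=\langle\xi,[Y,Y'](\theta)\rangle.$$
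By iteration, every derivative of the analytic function $\langle\xi(t),Y'(\theta(t))\rangle$ vanishes at $0$. ∎

### 3.2 Tangent features along a line

The function $\gamma(s)=g(b+s\delta,\varphi)$ is a network with scalar input $s$ and parameters $(\delta,b,\varphi)$. For sigmoidal activations, the first half of the proof below is related to results of Fefferman [15] and Fukumizu [16].

**Lemma 3.2.** *Fix $y\in\mathbb R$ and let $F=\ell(g,y)$. For $(\delta,b,\varphi)$ in an open dense subset of $\mathbb R^{2m+q}$, the following functions of $s$ are linearly independent:*
$$1,\qquad\partial_{h_j}F(b+s\delta,\varphi),\qquad s\,\partial_{h_j}F(b+s\delta,\varphi),\qquad\partial_{\varphi_i}F(b+s\delta,\varphi)\qquad(j\le m,\ i\le q).$$

*Proof.* Independence is witnessed by a determinant of point values, which is analytic in the parameters. It is therefore enough to find one good parameter.

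*Step 1: adding a neuron.* Let $\gamma_0$ be a nonconstant analytic function on $\mathbb R$, and let $U,V$ be finite-dimensional spaces of analytic functions on $\mathbb R$. We claim that there is a function $h=\lambda\gamma_0+b_0$, with constants $\lambda\ne0$ and $b_0$, such that
$$\alpha\in\mathbb R,\ u\in U,\ \ \alpha\sigma(h)+\sigma'(h)u\in V\quad\Longrightarrow\quad\alpha=0,\ u=0.\tag{4}$$
Choose $s_0$ with $\gamma_0'(s_0)\ne0$. Use the local coordinate $t=\gamma_0(s)-\gamma_0(s_0)$ and set $h=\lambda t$. Elimination on Taylor series gives a basis $u_i=t^{k_i}(1+O(t))$ of $U$ with distinct $k_i$, and a basis $v_i=t^{l_i}(1+O(t))$ of $V$ with distinct $l_i$. In the variable $z=\lambda t$, the functions
$$\sigma(z),\qquad\sigma'(z)\lambda^{k_i}u_i(z/\lambda),\qquad\lambda^{l_i}v_i(z/\lambda)$$
converge pointwise, as $\lambda\to\infty$, to $\sigma(z)$, $z^{k_i}\sigma'(z)$ and $z^{l_i}$. The limits are independent by (A2). The functions themselves are thus independent for large $\lambda$, which proves (4).

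*Step 2: independent tangent features.* We construct, by induction on the depth, a nonconstant scalar-input network whose derivatives in all its parameters are independent. With no hidden layer the derivatives are $s$ and $1$.

Suppose that $\gamma_0=w\cdot\bar a(s,\vartheta)$ is such a network, where $\vartheta$ denotes its hidden parameters. Let $U$ be the span of its derivatives. Replace its output by a hidden layer with preactivations $h_j=\lambda_j\gamma_0+b_j$, and take the new output to be $\gamma=\sum_j\sigma(h_j)$. Choose the $h_j$ successively by Step 1, with $V$ spanned by $1$ and by $\sigma(h_i)$ and $\sigma'(h_i)U$ for $i<j$.

Vary $\vartheta$, the rows of the new layer and the output layer by $\dot\vartheta$, $\dot w_j$ and $\dot c$. The derivative of $\gamma$ is
$$\dot c_0+\sum_j\big(\dot c_j\sigma(h_j)+\sigma'(h_j)u_j\big),$$
where $u_j\in U$ is the derivative of $\gamma_0$ in the direction $(\lambda_j\dot\vartheta,\dot w_j)$. Suppose that this sum vanishes. Applying (4) from the last neuron to the first gives $\dot c_j=0$ and $u_j=0$ for all $j$, and then $\dot c_0=0$. The induction hypothesis gives $\dot\vartheta=0$ and $\dot w_j=0$. Finally, $\gamma$ is nonconstant because $1$ and the $\sigma(h_j)$ are independent.

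*Step 3: the loss and the constant function.* Take $\gamma$ from Step 2 and let $\mathcal F$ be the span of its derivatives. For $\kappa\ne0$, the network $\kappa\gamma+c$ also has independent derivatives spanning $\mathcal F$. If the independence claimed in the lemma fails for this network, then $(\Lambda(\kappa\gamma+c)-y)u$ is constant for some nonzero $u\in\mathcal F$. Neither analytic factor is identically zero, so the constant is nonzero.

Suppose that this happens for all $\kappa\ne0$ and all $c$. Then $\Lambda-y$ has no real zero, and $\rho=1/(\Lambda-y)$ satisfies $\rho(\kappa\gamma+c)\in\mathcal F$. The space $\mathcal F$ is closed under pointwise limits. Differentiating $k$ times at $\kappa=0$ therefore gives $\rho^{(k)}(c)\gamma^k\in\mathcal F$ for every $c$. The powers of $\gamma$ are independent, so $\rho^{(k)}\equiv0$ for large $k$. Thus $\rho$ is a nonconstant polynomial, and $\Lambda\to y$ at both $+\infty$ and $-\infty$. This contradicts (A3). ∎

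### 3.3 The directions generated by four examples

**Proposition 3.3.** *Let $I=\{1,2,3,4\}$ and fix $y_1,\dots,y_4$. For almost every $(x_1,\dots,x_4)$, we have $\mathfrak n_I(\theta)=E_I$ for almost every $\theta$.*

*Proof. Step 1: choice of preactivations.* Regard $h_1,\dots,h_4\in\mathbb R^m$ and $\varphi$ as free variables. For $i=1,2$ put
$$\delta_i=\nabla_hF_i(h_i,\varphi),\qquad A_i=\nabla^2_{hh}F_i(h_i,\varphi),\qquad C_i=\nabla^2_{h\varphi}F_i(h_i,\varphi).$$
The matrix $A_i$ is invertible somewhere. To see this, use (1) with $w=\varepsilon(1,\dots,1)$ and $\Lambda(c)\ne y_i$, and let every coordinate of $h_i$ equal a number $z_0$ with $\sigma''(z_0)\ne0$. Then
$$A_i=\varepsilon(\Lambda(c)-y_i)\sigma''(z_0)\,\mathrm{Id}+O(\varepsilon^2).$$
By analyticity, $A_i$ is invertible on an open dense set. On that set the map $(h_i,h_{i+2},\varphi)\mapsto(\delta_i,h_{i+2},\varphi)$ is a local diffeomorphism. We can therefore fix $(h_1,\dots,h_4,\varphi)$ such that, for both $i$, the matrix $A_i$ is invertible and $(\delta_i,h_{i+2},\varphi)$ satisfies Lemma 3.2 with the label $y_{i+2}$.

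*Step 2: two distant queries.* For $\lambda>0$ take
$$x_1=e_1,\qquad x_2=e_2,\qquad x_3=\lambda e_1+e_3,\qquad x_4=-\lambda e_2+e_4.$$
The vectors $\bar x_n$ are independent, so some $\theta^\lambda=(W^\lambda,\varphi)$ has the preactivations fixed in Step 1. The kernel values that we need are
$$\Gamma_{11}=\Gamma_{22}=2,\qquad\Gamma_{12}=\Gamma_{23}=\Gamma_{14}=1,\qquad\Gamma_{13}=1+\lambda,\qquad\Gamma_{24}=1-\lambda.$$
Let $\theta(t)$ be the integral curve of $Y=X_1-X_2$ from $\theta^\lambda$. The variables $(h_1(t),h_2(t),\varphi(t))$ solve a closed system that does not depend on $\lambda$, and $W(t)$ is obtained from them by integration. The curve therefore exists on an interval independent of $\lambda$. By (2), for each fixed $s\in\mathbb R$ and $i=1,2$,
$$h_{i+2}(s/\lambda)\to h_{i+2}+s\delta_i,\qquad h_i(s/\lambda)\to h_i,\qquad\varphi(s/\lambda)\to\varphi\qquad(\lambda\to\infty).\tag{5}$$

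*Step 3: no direction is missing.* Suppose that $\mathfrak n_I(\theta^\lambda)\ne E_I$ along a sequence $\lambda\to\infty$. Choose a nonzero $\xi(0)\in E_I$ orthogonal to $\mathfrak n_I(\theta^\lambda)$, and transport it as in Lemma 3.1. Write $\xi(t)=(\Xi(t),\zeta(t))$ and $\xi_n(t)=\Xi(t)\bar x_n$.

Since $\xi(0)\in E_I$, the vector $(\xi_1,\dots,\xi_4,\zeta)(0)$ is nonzero. Normalize it to length one, and pass to a subsequence along which it converges to a unit vector $(\xi_1^*,\dots,\xi_4^*,\zeta^*)$.

With $A_i(t)$ and $C_i(t)$ evaluated along the curve, the transport equation gives
$$\dot\xi_n=-\Gamma_{1n}\big(A_1(t)\xi_1+C_1(t)\zeta\big)+\Gamma_{2n}\big(A_2(t)\xi_2+C_2(t)\zeta\big).$$
Moreover, $\dot\zeta$ is linear in $(\xi_1,\xi_2,\zeta)$, and its coefficients are second derivatives of $F_1$ and $F_2$. Thus $(\xi_1,\xi_2,\zeta)$ solves a closed linear system independent of $\lambda$. At time $s/\lambda$ it tends to $(\xi_1^*,\xi_2^*,\zeta^*)$, while
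$$\xi_{i+2}(s/\lambda)\to\xi_{i+2}^*-s\,(A_i\xi_i^*+C_i\zeta^*).\tag{6}$$

Lemma 3.1 gives $\langle\xi,X_{i+2}\rangle=\langle\xi,X_1\rangle$ along the curve, and
$$\langle\xi,X_n\rangle=\xi_n\cdot\nabla_hF_n(h_n,\varphi)+\zeta\cdot\nabla_\varphi F_n(h_n,\varphi).$$
Evaluate the first identity at $t=s/\lambda$ and use (5) and (6). The limit of its right side does not depend on $s$. Hence the function
$$s\mapsto\big(\xi_{i+2}^*-s(A_i\xi_i^*+C_i\zeta^*)\big)\cdot\nabla_hF_{i+2}(h_{i+2}+s\delta_i,\varphi)+\zeta^*\cdot\nabla_\varphi F_{i+2}(h_{i+2}+s\delta_i,\varphi)$$
is constant. By Lemma 3.2, $\xi_{i+2}^*=0$, $\zeta^*=0$ and $A_i\xi_i^*=0$ for $i=1,2$. The matrices $A_i$ are invertible, so the unit vector vanishes, which is impossible.

*Step 4: generic inputs.* For some $\lambda$, therefore, $4m+q$ iterated brackets of the generators are independent at $\theta^\lambda$. Their Gram determinant $\Delta(x_1,\dots,x_4,\theta)$ is analytic in all its arguments. For almost every choice of inputs it is nonzero at this particular $\theta^\lambda$, and hence at almost every $\theta$. Since $\dim E_I\le4m+q$, the proposition follows. ∎

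The distant inputs serve only to show that a determinant is not identically zero. The conclusion applies equally to almost every bounded dataset.

**Definition 3.4.** A training set with $N\ge4$ is *regular* if:

1. any $\min(N,d+1)$ of the vectors $\bar x_n$ are independent, and all $\Gamma_{nk}$ are nonzero;
2. for every $I$ of size four, the set $\mathcal S_I=\{\theta:\mathfrak n_I(\theta)\ne E_I\}$ is null.

By Proposition 3.3, for each label vector, almost every choice of inputs is regular. In particular, an i.i.d. sample is almost surely regular if the inputs have a density and the labels take countably many values, or if inputs and labels have a joint density.

### 3.4 Absence of invariant hypersurfaces

Full rank almost everywhere would still allow walls that the noise cannot cross. We now exclude them.

**Proposition 3.5.** *Suppose that the training set is regular, $N\ge d+1$, and the labels are not all equal. Then no nonempty embedded analytic hypersurface $\mathcal H\subset\mathbb R^p$ is everywhere tangent to all the noise fields.*

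*Proof.* We use induction on the depth $D$. Suppose that $\mathcal H$ exists. We may shrink it freely, so assume that it is connected and has a unit normal $\nu=(\nu_W,\nu_\varphi)$. All fields in $\mathfrak n$ are tangent to $\mathcal H$. In particular,
$$\langle\nu,X_n\rangle\ \text{ does not depend on }n.\tag{7}$$

*Case 1: $\nu_\varphi\not\equiv0$.* Shrink $\mathcal H$ so that $\nu_\varphi$ never vanishes, and let $|I|=4$. The space $E_I$ contains every vector $(0,\zeta)$, so it is not tangent to $\mathcal H$. Hence $\mathcal H\subseteq\mathcal S_I$.

The fields $X_n$ with $n\in I$ are invariant under translations by $E_I^\perp$, and so is $\mathcal S_I$. If a vector of $E_I^\perp$ were transverse to $\mathcal H$, then translates of $\mathcal H$ would fill an open subset of the null set $\mathcal S_I$. Therefore $\nu\in E_I$.

Since $d\ge4$, the vectors $\bar x_1,\dots,\bar x_5$ are independent. The five spans obtained by omitting one of them intersect in $\{0\}$. It follows that $\nu_W\equiv0$. Locally, $\mathcal H$ is then the product of an open set of matrices $W$ with a hypersurface $\mathcal H'\subset\mathbb R^q$ whose normal is $\nu_\varphi$.

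Fix $\varphi\in\mathcal H'$ and put $u(a)=\nu_\varphi\cdot\nabla_\varphi G(a,\varphi)$. Choose $n,k$ with $y_n\ne y_k$. By (7),
$$\big(\Lambda(g(h_n,\varphi))-y_n\big)u(\sigma(h_n))=\big(\Lambda(g(h_k,\varphi))-y_k\big)u(\sigma(h_k)).$$
This holds for $(h_n,h_k)$ in an open subset of $\mathbb R^{2m}$, and hence everywhere. Setting $h_n=h_k$ shows that $u$ vanishes on $\sigma(\mathbb R)^m$. This set has nonempty interior, so $u\equiv0$.

If $D=1$, then $u(a)=\nu_\varphi\cdot\bar a$, which gives the contradiction $\nu_\varphi=0$. If $D>1$, then $\mathcal H'$ is tangent to the noise fields of the network $G$ for every training set. By (A1) and Proposition 3.3, $G$ has a regular training set of size $m+1$ with nonconstant labels. This contradicts the induction hypothesis.

*Case 2: $\nu_\varphi\equiv0$.* Locally, $\mathcal H$ is the product of a hypersurface of matrices $W$ with an open set of vectors $\varphi$. Fix such a $W$ and put
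$$a_n=\sigma(h_n),\qquad v_n=\operatorname{diag}(\sigma'(h_n))\,\nu_W\bar x_n.$$
By (7), the number $(\Lambda(G(a_n,\varphi))-y_n)\,v_n\cdot\nabla_aG(a_n,\varphi)$ does not depend on $n$. By analyticity this holds for every $\varphi\in\mathbb R^q$.

Use (1) with $\varepsilon w$ in place of $w$, divide by $\varepsilon$, and let $\varepsilon\to0$. We find that, for every $c$, the vector $(\Lambda(c)-y_n)v_n$ does not depend on $n$. Comparing two values of $c$ shows that neither $v_n$ nor $y_nv_n$ depends on $n$. The labels are not all equal, so every $v_n$ is zero.

Let $w_j$ and $\nu_j$ be the rows of $W$ and $\nu_W$. We have shown that
$$\sigma'(w_j\cdot\bar x_n)\,(\nu_j\cdot\bar x_n)=0\quad\text{on }\mathcal H,\text{ for all }j,n.\tag{8}$$
The $\bar x_n$ span $\mathbb R^{d+1}$, so $\nu_j\cdot\bar x_n\not\equiv0$ for some $j,n$. By analyticity, $\sigma'(w_j\cdot\bar x_n)\equiv0$ on $\mathcal H$. The zeros of $\sigma'$ are isolated, so $\mathcal H$ is an open subset of a hyperplane $\{w_j\cdot\bar x_n=\text{const}\}$. Thus $\nu_j$ is a nonzero multiple of $\bar x_n$.

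For $k\ne n$, the function $w_j\cdot\bar x_k$ is nonconstant on $\mathcal H$. Equation (8) then forces $\Gamma_{nk}=0$, contrary to regularity. ∎

### 3.5 The bracket theorem

**Theorem 3.6 (Bracket condition for SGD).** *Fix $N\ge4$ and labels that are not all equal. For almost every choice of inputs the training set is regular, and every regular training set has the following properties.*

1. *$\mathfrak n(\theta)=E$ for almost every $\theta$.*
2. *If $N\le d$, the bracket condition fails at every point.*
3. *If $N\ge d+1$, the set $\mathcal S$ where the bracket condition fails is closed and has zero $(p-1)$-dimensional Hausdorff measure. Its complement $\mathcal O$ is connected, and any two points of $\mathcal O$ are joined in $\mathcal O$ by finitely many arcs of integral curves of the fields $\pm Y_n$.*

*Proof.* Regularity was established above. The space $E$ is the sum of the $E_I$ with $|I|=4$, which gives (1). We have $E=\mathbb R^p$ exactly when $N\ge d+1$, which gives (2).

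Let $N\ge d+1$. The set $\mathcal S$ is the common zero set of the determinants of $p$ fields of $\mathfrak n$, so it is closed. By (1) it is null, and one such determinant $\Delta$ is not identically zero. At each zero of $\Delta$, some derivative $\partial^\alpha\Delta$ vanishes and has nonzero gradient. Thus $\mathcal S$ is covered by countably many connected analytic hypersurfaces.

Let $\mathcal H$ be one of them, and suppose that $\mathcal H\subseteq\mathcal S$. By Proposition 3.5, some noise field is transverse to $\mathcal H$ at some point. By Lemma 3.1 its flow preserves $\mathcal S$. Then $\mathcal S$ has nonempty interior, a contradiction. So some determinant is not identically zero on $\mathcal H$, and $\mathcal S\cap\mathcal H$ is null in $\mathcal H$. This proves the statement on Hausdorff measure.

For distinct $\theta,\theta'\in\mathcal O$, the projection of $\mathcal S$ onto $(\theta'-\theta)^\perp$ is null in that hyperplane. Hence arbitrarily small translates of the segment $[\theta,\theta']$ avoid $\mathcal S$, and the open set $\mathcal O$ is connected. The Chow–Rashevskii theorem completes the proof. ∎

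Theorem 3.6 has no counterpart in the linearized network. For a model that is linear in $\theta$, all brackets remain in the span of the $N$ training features, so the bracket condition requires $N\ge p$. For the actual network, $d+1$ examples suffice at every depth and width. In particular, a continuous function that is conserved by the flows of their gradients must be constant.

**Remark 3.7.** The set $\mathcal S$ is not empty. The parameters at which two neurons share their incoming and outgoing weights form a proper subspace tangent to every $X_n$; see [10, 11].

## 4 Consequences for the SGD diffusion

In this section the training set is regular, $N\ge d+1$, and the labels are not all equal. The parameters $\eta>0$, $1\le B<N$ and $\omega\ge0$ are arbitrary.

### 4.1 Existence and positivity of the density

**Theorem 4.1.** *For every $\theta_0\in\mathcal O$ and $t>0$, the measure $P_t(\theta_0,\cdot)$ is equivalent to Lebesgue measure on $\mathbb R^p$. Its density $u(t,\theta)$ is smooth and strictly positive on $(0,\infty)\times\mathcal O$.*

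*Proof.* Cut off the coefficients of (3) outside a ball of radius $R>|\theta_0|$. By Malliavin's theorem, the modified process has an absolutely continuous law at time $t$. It agrees with $Z$ until it leaves the ball. Letting $R\to\infty$ shows that $P_t(\theta_0,\cdot)$ is absolutely continuous.

By Itô's formula, the density is a distributional solution of an equation
$$\Big(\frac\tau2\sum_nY_n^2+\widetilde Y-\partial_t+c\Big)u=0,$$
where the field $\widetilde Y$ and the function $c$ are smooth in $\theta$. By Theorem 3.6 and Hörmander's theorem, $u$ is smooth on $(0,\infty)\times\mathcal O$. The smooth version represents the law at every time, because $t\mapsto P_t(\theta_0,\cdot)$ is vaguely continuous.

Replace $c$ by $-(1+c^2)$ in the operator and apply it to $-u$. The result is $(1+c+c^2)u\ge0$. Bony's theorem shows that the zero set of $u$ is invariant under the flows of the $Y_n$. By Theorem 3.6, for each $t$ the function $u(t,\cdot)$ is either strictly positive on $\mathcal O$ or identically zero.

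The latter would mean that the process has exploded almost surely by time $t$. It does not occur for small $t$. Every starting point survives for some positive time with positive probability. Hence there is an $r>0$ for which $\{\theta:P_r(\theta,\mathbb R^p)>0\}$ has positive Lebesgue measure. By the Markov property, positivity at time $t$ implies a positive probability of surviving until $t+r$. Iterating covers all times. ∎

The assumption on $N$ is necessary. If $N\le d$, take $v\ne0$ orthogonal to all the $\bar x_n$. Then $W(t)v=e^{-\omega t}W(0)v$, so the law is singular at all times.

### 4.2 Long-time behavior

**Theorem 4.2.** *Exactly one of the following alternatives holds.*

1. *There is an invariant probability measure giving positive mass to $\mathcal O$. In this case there is a unique invariant probability measure $\pi$ carried by $\mathcal O$. It is equivalent to Lebesgue measure, and $P_t(\theta_0,\cdot)\to\pi$ in total variation for every $\theta_0\in\mathcal O$.*
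2. *For every $\theta_0\in\mathcal O$ and every compact $K\subset\mathcal O$,*
$$\frac1T\int_0^TP_t(\theta_0,K)\,dt\to0\qquad(T\to\infty).$$

*Proof.* Suppose that $\mu$ is an invariant probability with $\mu(\mathcal O)>0$. Invariance implies that there is no explosion from $\mu$-almost every point. By Theorem 4.1, the measure $(\mu|_{\mathcal O})P_t$ is carried by $\mathcal O$. It is at most $\mu$ and has mass $\mu(\mathcal O)$, so it equals $\mu|_{\mathcal O}$. Its normalization $\pi$ is invariant, and it is equivalent to Lebesgue measure by Theorem 4.1.

Consequently there is no explosion from Lebesgue-almost every point. For $\theta_0\in\mathcal O$ we get
$$P_{r+t}(\theta_0,\mathbb R^p)=P_r(\theta_0,\mathbb R^p)\to1\qquad(r\to0).$$
Thus $P_1$ is a Markov kernel on $\mathcal O$ with mutually equivalent transition probabilities. Doob's theorem gives uniqueness and convergence at integer times. The distance to $\pi$ is nonincreasing in $t$, so (1) holds in full. It excludes (2).

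It remains to show that (2) holds when no such $\mu$ exists. We use the fact that $P_t\chi$ is lower semicontinuous whenever $\chi\ge0$ is. This follows from Fatou's lemma and the continuous dependence of the cut-off processes on their starting points.

Suppose first that explosion has positive probability from some point of $\mathcal O$. By the Markov property and Theorem 4.1, it then has positive probability from every point of $\mathcal O$. The relatively closed sets
$$\{\theta\in\mathcal O:P_j(\theta,\mathbb R^p)\le1-1/j\},\qquad j\ge1,$$
cover $\mathcal O$. By Baire's theorem, one of them contains a nonempty open set $U$. The positive lower semicontinuous function $P_1(\cdot,U)$ is bounded away from zero on $K$. Hence $\mathbf 1_K\le C(1-P_{j+1}1)$ for some $C$. Telescoping gives $\int_0^\infty P_t(\theta_0,K)\,dt\le C(j+1)$, which proves (2).

Now suppose that there is no explosion from $\mathcal O$ and that (2) fails. A subsequence of the averages $\mu_T=T^{-1}\int_0^TP_t(\theta_0,\cdot)\,dt$ converges vaguely on $\mathcal O$ to a nonzero finite measure $\mu$. For $0\le\chi\in C_c(\mathcal O)$,
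$$\mu(P_t\chi)\le\liminf\mu_T(P_t\chi)=\mu(\chi).$$
The measure $\mu P_t$ is carried by $\mathcal O$ and has the same mass as $\mu$. Therefore $\mu P_t=\mu$, and normalizing $\mu$ gives alternative (1). ∎

In particular, there is at most one absolutely continuous steady state. Within that class, this proves the uniqueness assumed in [6]. Alternative (2) allows for escape to infinity and for the collapse onto simpler networks studied in [11]. Which alternative holds does not depend on the starting point in $\mathcal O$.

## 5 Consequences for the discrete algorithm

We now consider single-example steps $\theta\mapsto\theta-\eta X_n(\theta)$, without weight decay. The training set and $\mathcal O$ are as in Section 4.

### 5.1 Random step sizes

With a fixed step size and starting point, the iterates take only finitely many values at each time. Any continuous randomness in the step sizes is enough to spread them in all $p$ dimensions. The argument follows Krener's accessibility proof [22].

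**Theorem 5.1.** *Start at $\theta_0\in\mathcal O$ and run at least $p$ epochs, each visiting all examples in any prescribed order. If the step sizes of the individual steps have a joint density, then the final iterate has a density on $\mathbb R^p$.*

*Proof.* We construct indices $n_1,\dots,n_p$ such that the analytic map $\Phi_k$, from the step sizes on $n_1,\dots,n_k$ to the resulting iterate, has rank $k$ somewhere. The case $k=0$ is trivial.

Suppose that $\Phi_k$ has been constructed and $k<p$. By analyticity it has rank $k$ at points arbitrarily close to the origin. Near such a point its image is a $k$-dimensional submanifold of $\mathcal O$. The $X_n$ cannot all be everywhere tangent to it, since their brackets span $\mathbb R^p$. Choose $n_{k+1}$ so that $X_{n_{k+1}}$ is not tangent at some point. With the last step size set to zero, $\Phi_{k+1}$ has rank $k+1$ there.

Any $p$ epochs contain $n_1,\dots,n_p$ as a subsequence. Setting the other step sizes to zero shows that the full endpoint map has rank $p$ somewhere, and hence almost everywhere. Preimages of null sets under this map are therefore null. ∎

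### 5.2 Data ordering

Shumailov et al. [13] showed experimentally that reordering the training data can poison a model. Fang et al. [14] examined single steps toward given target weights, and concluded that reordering is unlikely to reach them. The next theorem shows that, with enough repeated and ambiguously labelled inputs, a suitable order always exists.

**Theorem 5.2.** *Use the logistic loss. Let $\theta_0,\theta^*\in\mathcal O$ and $0<\alpha\le1/(2N)$. For every sufficiently large $T$ there are constants $C$ and $M_0$ with the following property. Take any list of $M\ge M_0$ entries from $\{x_1,\dots,x_N\}\times\{0,1\}$ in which each of the $2N$ pairs has frequency at least $\alpha$. The list can be permuted so that one pass of SGD from $\theta_0$, with constant step size $\eta=T/M$, ends within distance $C\eta$ of $\theta^*$.*

*Proof. Step 1: a route.* Put $V_n=\nabla_\theta f(x_n,\cdot)$ and $r_n=\Lambda(f(x_n,\cdot))\in(0,1)$. The descent fields of $(x_n,1)$ and $(x_n,0)$ are $(1-r_n)V_n$ and $-r_nV_n$. They trace the integral curves of $V_n$ in the two opposite directions. Each $X_n$ is a function times $V_n$, so the $V_n$ and their brackets span at every point of $\mathcal O$.

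By adjusting the output bias and using the density of $\mathcal O$, choose $\theta^\pm\in\mathcal O$ such that
$$r_n^-:=r_n(\theta^-)<\alpha/2,\qquad r_n^+:=r_n(\theta^+)>1-\alpha/2\qquad\text{for all }n.$$
By the Chow–Rashevskii theorem, finitely many descent arcs lead from $\theta_0$ through $\theta^+$ and $\theta^-$ to $\theta^*$. Let $t_{n,y}$ be the time that this route spends on the pair $(x_n,y)$. Take $T\ge(2/\alpha)\sum t_{n,y}$.

*Step 2: using the remaining entries.* Let $\pi_{n,y}$ be the frequencies in the list, and put $R_{n,y}=T\pi_{n,y}-t_{n,y}\ge\alpha T/2$. The ratio $R_{n,1}/(R_{n,0}+R_{n,1})$ lies between $r_n^-$ and $r_n^+$. Hence
$$(R_{n,1},R_{n,0})=s_n^+(r_n^+,1-r_n^+)+s_n^-(r_n^-,1-r_n^-)$$
for some $s_n^\pm\ge0$. At $\theta^\pm$, the mixture of the two descent fields of $x_n$ with weights $(r_n^\pm,1-r_n^\pm)$ vanishes. We can therefore wait there for time $s_n^\pm$ using this mixture.

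Index the $2N$ pairs by $j$, and call their descent fields $J_j$. We have obtained piecewise constant probability weights $u_j(t)$ with $\int_0^Tu_j=T\pi_j$. The solution of $\dot\theta=\sum_ju_jJ_j(\theta)$ from $\theta_0$ stays on the fixed compact route and ends at $\theta^*$.

*Step 3: the permutation.* Put $U_j(t)=\eta^{-1}\int_0^tu_j$. Then $U_j(T)$ is the number of copies of pair $j$. Assign to its $i$-th copy the first time at which $U_j$ reaches $i$, and sort the list by these times.

If the $k$-th entry has time $t$, the number of copies of $j$ among the first $k$ entries lies in $[U_j(t)-1,U_j(t)]$. Summing over $j$ gives $|k-t/\eta|\le2N$. This number of copies therefore differs from $U_j(k\eta)$ by at most $2N+1$.

Let $j_0,j_1,\dots$ be the sorted list. Each map $t\mapsto J_j(\theta(t))$ is Lipschitz, so summation by parts gives
$$\eta\sum_{i<k}J_{j_i}(\theta(i\eta))=\theta(k\eta)-\theta_0+O(\eta),$$
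uniformly in $k\le M$ and in the frequencies. The errors $e_k=|\theta_k-\theta(k\eta)|$ of the SGD iterates thus satisfy $e_k\le C_1\eta+C_2\eta\sum_{i<k}e_i$, as long as the earlier errors are at most one. The discrete Gronwall inequality gives $e_M\le C\eta$ for large $M$. ∎

Since $\mathcal O$ is dense, every weight vector can be approximated in this way. At each step the available gradients span at most $N$ directions, and $N=d+1$ is allowed.

## 6 Conclusion

The mini-batch noise of a deep analytic network satisfies Hörmander's condition once a generic training set has more examples than input dimensions. The low rank of its covariance therefore does not prevent the SGD diffusion from having a density, and it creates no multiplicity of absolutely continuous equilibria. The mechanism is visible in the path-kernel formula: training on one example changes the tangent feature of another, and these changes supply all the missing directions.

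The results are qualitative. They give no lower bound on the density and no bound on the time $T$ in Theorem 5.2, so they do not provide an efficient ordering attack. They also do not decide which alternative of Theorem 4.2 holds for a given problem. ReLU networks, which have conservation laws [9], would require a different statement.
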